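\documentclass[10pt,a4paper]{llncs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,xspace}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}
\newcommand{\eps}{\varepsilon}
\newcommand{\Opt}{\mathrm{OPT}}
\newcommand{\Greedy}{\textsc{Greedy}\xspace}
\newcommand{\SetAside}{\textsc{SetAside}\xspace}
\newcommand{\LazyWings}{\textsc{LazyWings}\xspace}
\newcommand{\PrioHub}{\textsc{PrioHub}\xspace}
\renewenvironment{proof}[1][Proof]{\par\noindent\textit{#1.}\ }{\hfill$\square$\par\medskip}

\begin{document}
\title{The Price of an Unknown Buffer Size in Scheduling with Conflicts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
In online buffer minimization with conflicts, load arrives on machines that form the vertices of a graph. Adjacent machines cannot run together, and the largest backlog is to be minimized. Load comes in blocks (the original model) or at unit rate (the flow model). Haas, Schmitt and van Stee completed the list of competitive ratios of four-vertex graphs in the flow model, for algorithms that are told the optimal buffer size. We study what is lost without this information.

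In the flow model, the optimal ratio rises from $1$ to exactly $7/5$ on every star with at least two leaves, and from $3/2$ to exactly $19/11$ on $K_4-e$. Of the six connected graphs with four vertices, only $K_4$ and $C_4$ keep their flow ratio. In the original model, the optimal ratio of $K_4-e$ without the information is exactly $23/10$.

On an arbitrary graph and in both models, a ratio of $R$ rises to at most $R+\sqrt{2R}+O(1)$, where doubling gives $4R$. If machines may have two different speeds, the square root is necessary: in the original model we construct systems with arbitrarily large $R$ on which the ratio rises to at least $R+\sqrt{R/2}-3$. All lower bounds hold for randomized algorithms.
\end{abstract}

\section{Introduction}

Machines that depend on a common resource have to take turns, and work piles up in the buffer of a machine while it waits. Such dependencies are described by a \emph{conflict graph} on the machines. The machines that run at any moment must form an independent set. An online algorithm learns about load only when it arrives. Its cost is the largest load that a buffer ever holds, and we compare this cost with that of the best offline schedule.

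The comparison can be made in two ways. For the \emph{weak} competitive ratio $R$, the algorithm is given the optimal buffer size at the start. For the \emph{strong} competitive ratio $S$, it is not. Haas, Schmitt and van Stee~\cite{HSS} recently obtained tight bounds on the weak ratio in the flow model, where load arrives at unit rate. Some of their bounds are attained by \Greedy and are therefore also strong. The others are attained by algorithms that compare loads with fixed multiples of the optimal buffer size. It is natural to ask whether these results can be improved to strong ones, for instance by using the optimum of the input seen so far.

We show that they cannot, and for stars and $K_4-e$ we determine exactly how close one can get. The obstacle is the following. A schedule with small buffers may be forced to process two nonadjacent machines at different times, while a schedule with slightly larger buffers can wait and process them together. An algorithm that respects the current optimum thus wastes time relative to a later optimum, and this waste accumulates as the optimum grows.

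We then ask how large the loss can be on arbitrary graphs. It turns out to be of lower order, namely $O(\sqrt R)$. We give a construction that attains this order. It uses machines of two speeds; for identical machines we do not know whether $S-R$ can be unbounded.

\subsection{Related Work}

Chrobak et al.~\cite{CCINSW} introduced the problem and both ratios, with load arriving in blocks. They proved that both ratios are finite on every graph and equal the harmonic number $H_n$ on $K_n$. For $K_4-e$ they stated a weak ratio of $2$ and bounded the strong ratio by $5/2$. Rote~\cite{Rote} connected the problem to a pursuit-evasion game.

H\"ohne and van Stee~\cite{HS} introduced the flow model and studied paths. On $P_4$ they found the weak ratio to be $4/3$ in the flow model and $9/4$ in the original model. Haas, Schmitt and van Stee~\cite{HSS} determined the weak flow ratio of complete graphs, complete bipartite graphs and the remaining graphs with four vertices. Their analysis of \Greedy bounds the strong flow ratio by $3/2$ on stars and by $2$ on $K_4-e$. We are not aware of an earlier proof that $S>R$ for any graph, in either model.

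The usual way to dispense with a known optimum is to guess it, and to double the guess and restart whenever it proves too small. This gives $S\le4R$. Geometric guesses and their random shifts, which we also use, are surveyed in~\cite{CK}. For some problems a constant factor is really lost; for fractional load balancing on hierarchical servers it is $e$~\cite{BFN}. Our reduction avoids restarts by withholding a small part of the input. Clipping an input so that it keeps a promise has been used in online learning by Cutkosky~\cite{Cut}.

\subsection{Results}

For every graph and in both models we prove
\[
S\le R+\sqrt{2(R+1)}+\tfrac32
\]
(Theorem~\ref{thm:general}). This also holds for machines with different speeds. In the original model with two speeds, there are systems with arbitrarily large $R$ and $S\ge R+\sqrt{R/2}-3$ (Corollary~\ref{cor:speeds}). Table~\ref{tab:results} lists our results for specific graphs of identical machines.

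\begin{table}[ht]
\caption{Weak and strong competitive ratios. Bold entries are new. The others are from~\cite{CCINSW,HSS,HS}; see Section~1.1 and Table~1 of~\cite{HSS}.}
\label{tab:results}
\centering
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lllll}
Graph & Flow, weak & Flow, strong & Original, weak & Original, strong\\ \hline
$K_n$ ($n\ge2$) & $H_n-1/2$ & $H_n-1/2$ & $H_n$ & $H_n$\\
$C_4$ & $3/2$ & $3/2$ & $2$ & $2$\\
$K_{1,m}$ ($m\ge2$) & $1$ & $\mathbf{7/5}$ & $2$ & $2$\\
$K_4-e$ & $3/2$ & $\mathbf{19/11}$ & $2$ & $\mathbf{23/10}$\\
$P_4$ & $4/3$ & $\ge\mathbf{7/5}$ & $9/4$ & $\le5/2$\\
$K_3+e$ & $4/3$ & $\ge\mathbf{7/5}$ & $[13/6,9/4]$ & $\le5/2$
\end{tabular}
\end{table}

\section{Preliminaries}

The conflict graph is finite and has at least one edge. Inputs are finite, and all machines start empty. In the \emph{original model}, an input is a list of blocks of load, each with a machine and an arrival time. In the \emph{flow model}, each machine receives load at rate $0$ or $1$ at each time.

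As in~\cite{HSS}, we allow time sharing. A \emph{schedule} assigns to each time $t$ a vector $x(t)$ of \emph{shares} from the convex hull of the incidence vectors of independent sets. If $A_v[s,t]$ is the load arriving on machine $v$ during $[s,t]$, then the load of $v$ at time $t$ is
\begin{equation}\label{eq:load}
\sup_{s\le t}\Bigl(A_v[s,t]-\int_s^t x_v\Bigr).
\end{equation}
If machines have speeds, the integral is multiplied by the speed of $v$. Unless we say otherwise, all speeds are $1$. An algorithm is \emph{online} if its schedule up to time $t$ depends only on the input up to time $t$. Its running time is not restricted.

We write $a_v^t$ for the online load, $z_v^t$ for the load in an offline schedule, and $d_v^t=a_v^t-z_v^t$ for the \emph{delay}. A set as a subscript denotes a sum. The time $t^-$ refers to the state just before the blocks of time $t$ arrive. The optimal offline cost is $\Opt$, and $\Opt^t$ is the optimal cost of the input up to and including time $t$.

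\begin{definition}
An online algorithm is \emph{weakly $r$-competitive} if its cost is at most $r$ on all inputs with $\Opt\le1$. It is \emph{strongly $r$-competitive} if its cost is at most $r\cdot\Opt$ on all inputs. The ratios $R$ and $S$ are the infima of the respective values of $r$.
\end{definition}

Requiring $\Opt=1$, as in~\cite{HSS}, gives the same $R$, because an input of optimal cost $1$ can be appended after a long pause. Since the input may end at any moment, a strongly $r$-competitive algorithm satisfies $a_v^t\le r\cdot\Opt^t$ at all times. Neither ratio increases when we pass to an induced subgraph.

\begin{lemma}\label{lem:basic}
The following statements hold, also for machines with speeds.
\begin{enumerate}
\item[(i)] For every randomized online algorithm there is a deterministic one whose loads are at all times at most the expected loads of the former.
\item[(ii)] If for every $\eps>0$ some online algorithm has cost at most $r\cdot\Opt+\eps$ on all inputs, then some algorithm is strongly $r$-competitive.
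\item[(iii)] If there is a strongly $r$-competitive algorithm for the original model, then there is one for inputs that mix blocks with flow of arbitrary piecewise constant rates.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), use the expected shares. The load~\eqref{eq:load} is convex in the schedule.

For (ii), take the algorithms for $\eps=1,\frac12,\frac13,\dots$ and fix a nonprincipal ultrafilter on this sequence. For every input and time $t$, take the limit of the vectors $\int_0^t x$ along the ultrafilter. The limit depends only on the input up to $t$. Its difference quotients lie in the polytope of allowed shares, so it is the integral of a schedule. The bounds on the terms of~\eqref{eq:load} pass to the limit.

For (iii), collect the flow arriving on each machine and release it as a block whenever it amounts to $\eps$. This changes each $A_v[s,t]$ by at most $\eps$. The resulting cost is at most $r(\Opt+\eps)+\eps$, and the argument for (ii) applies.
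\end{proof}

By (i), our lower bounds need only consider deterministic algorithms. They then hold for randomized algorithms against an oblivious adversary. By (iii), lower bounds on $S$ in the original model may use flow.

\section{General Graphs}

Doubling loses a constant factor because every restart leaves behind a load of up to $R$ times the old guess. We keep a single run of a weakly competitive algorithm $\mathcal A$ and only change its units. At such a change, the offline schedule for the old guess may have load in places where the schedule for the new guess has none. Withholding one bufferful of load per machine makes up for this, at a cost that does not depend on $R$.

\begin{algorithm}[H]
\KwData{a weakly competitive algorithm $\mathcal A$ and guesses $b_j=b_0q^j$, where $b_0>0$ and $q>1$}
time $t$ belongs to \emph{phase $j$} if $j\ge0$ is minimal with $\Opt^t\le b_j$\;
\ForEach{phase $j$}{
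on each machine, set aside the first $b_j$ units of load that arrive in this phase\;
pass all other load to the ongoing simulation of $\mathcal A$, with load and elapsed time divided by $b_j$\;
use the shares chosen by $\mathcal A$\;}
\caption{\SetAside}
\end{algorithm}

\begin{theorem}\label{thm:general}
For every conflict graph, in both models and also for machines with speeds,
$S\le R+\sqrt{2(R+1)}+3/2$.
\end{theorem}
\begin{proof}
Let $\mathcal A$ be weakly $r$-competitive. Scaling load and time by the same factor preserves rates, so the simulated input belongs to the same model as the real one.

We first show that the simulated input has optimal cost at most $1$. For each nonempty phase $j$, some schedule handles the real input up to the end of that phase with buffer size $b_j$. Use this schedule, scaled, during phase $j$ of the simulation. Assume inductively that all loads are at most $1$ when the phase begins, that is, at most $b_j$ in real units. Fix a machine and a time $t$ in the phase. If no load has been passed on for this machine in this phase, its load has not grown. Otherwise $b_j$ units have been set aside, so its initial load plus the load passed on is at most the load that really arrived in the phase up to $t$. In any subinterval of the phase, too, the load passed on is at most the real load. By~\eqref{eq:load}, the load at time $t$ is at most $b_j$ in real units, as required.

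Hence the simulated loads of $\mathcal A$ never exceed $r$. Ignoring what was set aside, the real load of a machine in phase $j$ is at most $b_j$ times its simulated load. Indeed, both evolve by the same rule within a phase, and the factor $b_j$ only grows between phases. So in phase $j$ every real load is at most
\[
rb_j+\sum_{i\le j}b_i\le\Bigl(r+\frac q{q-1}\Bigr)b_j .
\]

Let $q=e^\lambda$ and choose $b_0=\eps q^{i/N}$ with $i$ uniform in $\{0,\dots,N-1\}$. If $\Opt^t<\eps$, the guess at time $t$ is at most $\eps q$. Otherwise its expectation is at most $\Opt^t\cdot\frac1N\sum_{i=1}^Nq^{i/N}$, and the last factor tends to $(q-1)/\lambda$ as $N\to\infty$. We apply Lemma~\ref{lem:basic}(i) and (ii), and then let $N\to\infty$ and $r\to R$. This gives
\[
S\le\frac{(R+1)(e^\lambda-1)+1}{\lambda}.
\]
The theorem follows with $\lambda=\sqrt{2/(R+1)}\le1$, since $(e^\lambda-1)/\lambda\le1+\lambda/2+\lambda^2/4$ for $0<\lambda\le1$.
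\end{proof}

\subsection{Two Speeds}

We now show that the square root cannot be removed from Theorem~\ref{thm:general}. We work in the original model. Let $n\ge4$ and $w=2n^2$. The system $W_{n,m}$ has $n$ \emph{hubs} of speed $1/w$ and $m$ disjoint \emph{wings}. Each wing is a clique of $n$ machines of speed $1$. Every hub is in conflict with every other machine, and different wings are not in conflict. In the proofs we measure the load of a hub by the time needed to process it. A hub buffer of size $B$ then holds $wB$.

To bound the weak ratio we adapt the analysis of \Greedy on cliques from~\cite{CCINSW}. Here \Greedy divides the time given to a clique equally among its most loaded machines. Sort the loads of a clique as $a_1\ge\dots\ge a_n\ge a_{n+1}=0$, let $\sigma_k=a_1+\dots+a_k$, and call $k$ a \emph{drop} if $a_k>a_{k+1}$. Put
\[
f_c(k)=k(c+H_n-H_k).
\]

\begin{lemma}\label{lem:sorted}
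Let $c\ge1$. If $\sigma_k\le\max\{k(a_{k+1}+1),f_c(k)\}$ for every drop $k$, then $\sigma_k\le f_c(k)$ for all $k$.
\end{lemma}
\begin{proof}
We treat the drops in decreasing order. The largest has $a_{k+1}=0$, and $k\le f_c(k)$. Let $k<k'$ be consecutive drops, where we may assume $\sigma_k\le k(a_{k+1}+1)$. Then
$\sigma_{k'}=\sigma_k+(k'-k)a_{k+1}\ge k'\sigma_k/k-(k'-k)$. Therefore
\[
\frac{\sigma_k}k\le\frac{f_c(k')}{k'}+\frac{k'-k}{k'}\le c+H_n-H_k .
\]
The sequence $\sigma_k$ starts from $\sigma_0=0=f_c(0)$, changes slope only at drops, and is constant after the last drop. The increments $f_c(k)-f_c(k-1)=c-1+H_n-H_{k-1}$ are positive and decreasing. So the bound extends to all $k$.
\end{proof}

\begin{observation}\label{obs:level}
In a clique run by \Greedy, let $k$ be a drop at time $t$, let $K$ be the $k$ most loaded machines, and let $\lambda=a_{k+1}^t$. If the highest load at $u^-$ exceeds $\lambda$ for all $u\in(s,t]$, then all the time given to the clique in $[s,t]$ is spent processing load on $K$.
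\end{observation}
Indeed, a machine that is run in this interval has load above $\lambda$. It stays above $\lambda$ until time $t$, because it loses load only while its load is highest.

\begin{algorithm}[H]
\KwData{$W_{n,m}$; a wing is \emph{urgent} if $\sigma_k>f_1(k)$ for some $k$}
\eIf{some wing is urgent or all hubs are empty}{run \Greedy in every wing}{run \Greedy on the hubs}
\caption{\LazyWings}
\end{algorithm}

\begin{theorem}\label{thm:weak}
\LazyWings is weakly $(H_n+1)$-competitive on $W_{n,m}$ for every $m$.
\end{theorem}
\begin{proof}
Fix an offline schedule with buffer size $1$. Consider a drop $k$ of a wing at time $t$, with $K$ and $\lambda$ as in Observation~\ref{obs:level}. Let $s\le t$ be the last time such that at $s^-$ the wing is not urgent or has no load above $\lambda$. From $s$ to $t$ the algorithm works on $K$ at rate $1$, and at most $t-s+k$ load arrives on $K$. Hence $\sigma_k\le\max\{k\lambda,f_1(k)\}+k$. By Lemma~\ref{lem:sorted} with $c=2$, every load in a wing is at most $H_n+1$, and the total load of a wing is at most $2n$.

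Next let $(t_0,t]$ be an interval in which the hubs are never all empty. Let $D(u)$ be the time spent on hubs in $[t_0,u]$ offline, minus the time spent on them online. We claim that $D\le2n$ on $[t_0,t]$. Otherwise let $u<t$ be maximal with $D\le2n$ on $[t_0,u]$, so that $D(u)=2n$. Take a drop $k$ of a wing at time $u$, with its $K$ and $\lambda$. Let $s$ be the last time in $[t_0,u]$ such that the wing has no load above $\lambda$ at $s^-$, or $s=t_0$ if there is none. By Observation~\ref{obs:level},
\[
\sigma_k\le a_K^{s^-}+k-\bigl(D(u)-D(s)\bigr).
\]
In the first case $a_K^{s^-}\le k\lambda$ and $D(s)\le D(u)$. In the second case $a_K^{s^-}\le2n=D(u)-D(s)$. Either way $\sigma_k\le k(\lambda+1)$. By Lemma~\ref{lem:sorted} with $c=1$, no wing is urgent at time $u$. So the hubs are run for a while after $u$, and $D$ does not increase. This contradicts the choice of $u$.

Finally take a drop $k$ of the hubs at time $t$, with level $\lambda$. Let $t_0\le t$ be the last time such that no hub has load above $\lambda$ at $t_0^-$. The claim and Observation~\ref{obs:level} give $\sigma_k\le k\lambda+kw+2n\le k(\lambda+w+2n)$. We apply Lemma~\ref{lem:sorted} with $c=1$ in units of $w+2n$. Every hub has load at most $(w+2n)H_n\le w(H_n+1)$.
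\end{proof}

The lower bound builds on the strategy for cliques from~\cite{CCINSW}, which we recall. Suppose that a clique of $n$ machines of equal speed is empty in an offline schedule with buffer size $B$. For $k=n,\dots,1$, give each of the $k$ remaining machines a block of size $B$, wait as long as it takes to process $k-1$ blocks, and discard the machine with the least online load. The offline schedule empties all but the discarded machine. The average online load of the remaining machines grows by at least $B/k$. So some machine ends at least $BH_n$ above the initial average. In particular, $R\ge H_n$ on $W_{n,m}$.

We play a version of this strategy in the wings, at a scale slightly above the current optimum. The algorithm must then take time from the hubs, which a schedule with slightly larger buffers never needs to do. With a single wing it would take this time only at the end, when few machines remain and little time suffices. We therefore stagger the wings, so that one of them is always at its end.

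\begin{theorem}\label{thm:speeds}
For $n\ge4$ and sufficiently large $m$, no randomized algorithm has a strong competitive ratio below $H_n+\sqrt{H_n/2}-1$ on $W_{n,m}$.
\end{theorem}
\begin{proof}
Write $H=H_n$. Consider a strongly $(H+\xi)$-competitive algorithm, where we may assume $0\le\xi\le\sqrt{H/2}$. Put
\[
\eta=\sqrt{2/H}\le1,\qquad\gamma=\frac1{H(nw-1)},\qquad B_j=e^{\gamma(j-N)},\qquad b_j=(1+\eta)B_j
\]
for $j=1,\dots,N$. Since $1/(1-e^{-\gamma})>1/\gamma$, we can choose $N$ such that $\sum_{j=n}^NB_j\ge1/\gamma$. Let $m\ge N$.

\paragraph{The input.}
There are $N$ slots, and slot $j$ has length $(2n+\eta)B_j$. In each slot $j\le N-n+1$ a new wing becomes \emph{active}, with all its machines \emph{alive}. During slot $j$, each active wing receives load $2nB_j+b_j$, spread evenly over the slot and over its alive machines. The hubs receive load $\eta B_j$ in total, also spread evenly. When the slot ends, the alive machine with the least online load in each active wing dies. A wing is thus active for $n$ slots.

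\paragraph{Offline schedules.}
Fix $j$ and $B\ge B_j$. In each slot $i\le j$, give the wings time $2nB_i+(b_i-B)^+$ and the hubs the rest, using constant shares. This is possible because $b_i-B\le\eta B_i$. In each active wing, process all arriving load except for $\min\{b_i,B\}$ on the machine that is about to die. This machine receives at least $2B_i\ge b_i$. The hubs accumulate a total load of $\sum_{i\le j}(b_i-B)^+$ in equal parts. For $B=B_j$ this total is at most
\[
B_j\sum_{l\ge0}\bigl((1+\eta)e^{-\gamma l}-1\bigr)^+
\le B_j\Bigl(\eta+\frac{\eta-\ln(1+\eta)}\gamma\Bigr)
\le B_j\Bigl(1+\frac{\eta^2}{2\gamma}\Bigr)=nwB_j .
\]
So the optimum at the end of slot $j$ is at most $B_j$. For $j=N$ and $B=1+\eta$ we obtain a second schedule, in which the hubs stay empty.

\paragraph{The online algorithm.}
Let $2nB_j+y_j$ be the time in slot $j$ that the algorithm does not spend on hubs. Then $y_j\ge-2n$, and the hubs end with a total load of at least $\sum_jy_j$. If a wing has $k$ alive machines in slot $j$, their average load grows by at least $(b_j-y_j)/k$. A death does not lower this average. For $n\le j\le N$, the wing that ends in slot $j$ therefore gives
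\[
\sum_{k=1}^n\frac{b_{j-k+1}-y_{j-k+1}}k\le(H+\xi)B_j .
\]
We have $b_{j-k+1}\ge(1+\eta-2\gamma n)B_j$ and $\eta H=\sqrt{2H}$. Hence
\[
\sum_{k=1}^n\frac{y_{j-k+1}}k\ge\bigl(\sqrt{2H}-\xi-2\gamma nH\bigr)B_j ,
\]
and the right-hand side is positive. Sum over $j=n,\dots,N$. On the left, every $y_i$ has coefficient $H$, except for fewer than $2n$ of them, whose coefficients lie in $[0,H]$. Using $y_i\ge-2n$ for these, we get
\[
\sum_iy_i\ge\frac{\sqrt{2H}-\xi-2\gamma nH}{\gamma H}-4n^2
=(nw-1)\bigl(\sqrt{2H}-\xi\bigr)-2n-4n^2
\ge nw\bigl(\sqrt{2H}-\xi-1\bigr).
\]
In units of buffer size, the average hub thus has load at least $\sqrt{2H}-\xi-1$.

We finish with the clique strategy on the hubs, for buffer size $1+\eta$. It yields
\[
(1+\eta)H+\sqrt{2H}-\xi-1\le(1+\eta)(H+\xi).
\]
So $(2+\eta)\xi\ge\sqrt{2H}-1$. As $\eta\xi\le1$, this implies $\xi\ge\sqrt{H/2}-1$.
\end{proof}

Since $H_n\le R\le H_n+1$ on these systems, we obtain the following.

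\begin{corollary}\label{cor:speeds}
In the original model with two machine speeds, there are systems with arbitrarily large $R$ and $S\ge R+\sqrt{R/2}-3$.
\end{corollary}

\section{Graphs with Four Vertices}

We return to identical machines. \Greedy does not use the optimum, so the flow ratios $19/12$ for $K_4$ and $3/2$ for $C_4$ from~\cite{HSS} are also strong. We treat $K_{1,3}$ and $K_4-e$ together. Consider a clique $C$ of $h\in\{1,2\}$ \emph{hubs} that is completely joined to an independent set of at least two \emph{leaves}. For $h=1$ this is a star. For $h=2$ and two leaves it is $K_4-e$. We study three cases, with the following constants.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{lcccccc}
Case & $\rho$ & $\theta$ & $g$ & $(\pi_0,\pi_1,\pi_2,\pi_3)$ & $\tau$ & $\kappa$\\ \hline
$h=1$, flow & $7/5$ & $7/5$ & $2$ & $(2,2,1,0)/5$ & $4/5$ & --\\
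$h=2$, flow & $19/11$ & $19/11$ & $3$ & $(4,4,3,0)/11$ & $10/11$ & $16/11$\\
$h=2$, original & $23/10$ & $13/10$ & $2$ & $(3,3,3,1)/10$ & $6/5$ & $8/5$
\end{tabular}
\end{center}
With $\pi_4=0$, the weights $\pi_k$ are nonincreasing, and
\begin{equation}\label{eq:const}
\sum_k\pi_k=1,\qquad\sum_kk\pi_k=\tau,\qquad\sum_k(\pi_k-\pi_{k+1})(k+g)=\theta .
\end{equation}
For $h=2$ we also have $\kappa=1+\tau/2=\theta+\rho-2$.

Like the algorithms of~\cite{HSS} for these graphs, ours prefers the hubs until a threshold is reached. The difference is that it tests its thresholds against offline schedules of all buffer sizes. It works in steps of length $\delta>0$.

\begin{definition}
A \emph{witness} at time $t$ is a number $B$ together with an offline schedule whose loads are at most $B-10\delta$ up to time $t$. A machine $v$ is \emph{full} if some witness has $a_v>\theta B-\delta$ (in the flow model) or $d_v>\theta B-\delta$ (in the original model).
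\end{definition}

\begin{algorithm}[H]
\ForEach{time $t=0,\delta,2\delta,\dots$}{
let $c$ be a hub of highest load, and if $h=2$ let $c'$ be the other hub\;
\eIf{{\upshape(A)} $a_c<\delta$, or {\upshape(B)} some leaf is full, or {\upshape(C)} $h=2$ and $d_{c'}+d_\ell>\kappa B-\delta$ for some leaf $\ell$ and some witness}
{run all leaves for time $\delta$}{run $c$ for time $\delta$}}
\caption{\PrioHub}
\end{algorithm}

Every witness has $B\ge10\delta$ and is also a witness at all earlier times. A delay is the load processed offline minus the load processed online, so it is continuous in time. The total delay of a clique grows at rate at most $1$. It does not grow while the algorithm runs a nonempty machine of that clique.

For a leaf $\ell$ and a time $t$, let $s\le t$ be the last time with $a_\ell^{s^-}=0$. From $s$ to $t$ the algorithm always runs a nonempty machine of $C\cup\{\ell\}$, and $d_\ell^s\le0$. So every witness at time $t$ satisfies
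\begin{equation}\label{eq:conserve}
d_C^t+d_\ell^t\le d_C^s .
\end{equation}

With a known optimum one can maintain $d_C\le0$~\cite{HSS}. We replace this invariant by a potential that involves all witnesses. Let
\[
L_k(t)=\sup\,(d_C^t-kB),\qquad\Phi(t)=\sum_{k=0}^3\pi_kL_k(t),
\]
where the supremum is over the witnesses at time $t$.

\begin{lemma}\label{lem:potential}
\PrioHub maintains $\Phi\le0$, and hence $d_C\le\tau B$ for every witness. Whenever {\upshape(C)} holds for a leaf $\ell$ at the start of a step, $a_\ell>a_c$.
\end{lemma}
\begin{proof}
By~\eqref{eq:const}, every witness has $d_C-\tau B\le\Phi$. Initially $\Phi\le0$. Assume that this holds up to the start $t$ of a step. If $c$ is run, no $L_k$ increases. Otherwise it suffices to show $\Phi(t)\le-\delta$. Write $X=a_C^t$, and note that $d_C^t\le X$ for every witness.

\paragraph{Case (A).}
Here $X<2\delta$, so $\Phi(t)\le2\delta-10\tau\delta\le-\delta$.

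\paragraph{Case (B).}
Let $\ell$ be full for a witness with number $B'$, and take $s$ as in~\eqref{eq:conserve}. In both models $a_\ell^t>\theta B'-\delta$. Thus every witness has $d_\ell^t\ge\theta B'-B+9\delta$, and~\eqref{eq:conserve} gives
\begin{equation}\label{eq:shift}
L_k(t)\le L_{k-1}(s)-\theta B'-9\delta\qquad(k\ge1).
\end{equation}
For the witness that makes $\ell$ full, \eqref{eq:conserve} gives $X\le L_k(s)+kB'+z_C^t-d_\ell^t$ for every $k$. In the flow model we bound $z_C^t-d_\ell^t=z_C^t+z_\ell^t-a_\ell^t$ using the $h+1=g$ buffers involved. In the original model we use $d_\ell^t>\theta B'-\delta$ and the $2=g$ buffers of the hubs. In both models we get
\begin{equation}\label{eq:restart}
L_0(t)\le X\le L_k(s)+(k+g-\theta)B'-9\delta\qquad(k\ge0).
\end{equation}
Add the inequalities~\eqref{eq:shift} with weights $\pi_k$ and the inequalities~\eqref{eq:restart} with weights $\pi_k-\pi_{k+1}$. The latter weights sum to $\pi_0$. By~\eqref{eq:const} the terms in $B'$ cancel, and we obtain $\Phi(t)\le\Phi(s)-9\delta$.

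\paragraph{Case (C).}
Let (C) hold for $\ell$ and a witness with number $B'$. Take $s$ as in~\eqref{eq:conserve}, and let $\Delta\le\tau B'$ be the value of $d_C^s$ for this witness. Then $d_c^t<\Delta-\kappa B'+\delta$ for this witness, so $a_c^t<\Delta-\tau B'/2-9\delta$. It follows that
\[
X\le2a_c^t\le\Delta-18\delta
\qquad\text{and}\qquad
a_{c'}^t\le a_c^t\le\tau B'/2-9\delta .
\]
The second bound and (C) give $a_\ell^t>\kappa B'-\delta-a_{c'}^t>B'>a_c^t$. This proves the last claim of the lemma.

Now take any witness. If $B\ge B'$, then $d_C^t-kB\le X-kB'\le L_k(s)-18\delta$. If $B\le B'$, then $d_\ell^t\ge10\delta$, and~\eqref{eq:conserve} gives $d_C^t-kB\le L_k(s)-10\delta$. Hence $\Phi(t)\le\Phi(s)-10\delta$.
\end{proof}

Our three lower bounds also have a common part. A \emph{round of size $p\le2$} on a leaf $\ell$ starts with flow on $\ell$ alone for two time units. The flow on $\ell$ then continues for time $p$, during which the hubs receive flow one after the other, each for time $p/h$. Consecutive rounds alternate between two leaves.

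An offline schedule can run the leaves during the first part of each round, which empties the leaf of the previous round. In the second part it can leave any amount $y\in[0,p]$ on $\ell$ and add the remaining $p-y$ to the hubs in equal parts. For an online algorithm, let $X$ and $X'$ be the total hub loads before and after the round, and let $Y$ be the final load of $\ell$. Since $C\cup\{\ell\}$ is a clique,
\begin{equation}\label{eq:round}
X'+Y\ge X+p .
\end{equation}
We play rounds of sizes $p_N,p_{N-1},\dots,p_1$ in this order, with the following sizes.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{lllcc}
Case & First terms & Recurrence & $\sum p_j$ & $\sum B_j$\\ \hline
$h=1$, flow & $p_1=2,\ p_2=1$ & $B_j=p_{j+2}=(p_j+p_{j+1})/3$ & $7$ & $4$\\
$h=2$, flow & $p_1=p_2=1$ & $B_j=p_{j+2}=(p_j+p_{j+1})/4$ & $7/2$ & $3/2$\\
$h=2$, original & $p_1=p_2=p_3=1$ & $B_j=p_{j+3}=(p_j+p_{j+1}+p_{j+2})/4$ & $9$ & $6$
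\end{tabular}
\end{center}
Each sequence is nonincreasing by induction, because $B_j-B_{j+1}$ is a positive multiple of $p_j-B_j$. It decays geometrically, because $B_j\le\frac34p_j$. The infinite sums in the table follow by summing the recurrence.

\begin{lemma}\label{lem:rounds}
The optimum after the round of size $p_j$ is at most $B_j$. After all $N$ rounds, a strongly $r$-competitive algorithm has a total hub load of at least $7-4r-o(1)$, $7/2-3r/2-o(1)$ and $15-6r-o(1)$ in the three cases, as $N\to\infty$.
\end{lemma}
\begin{proof}
Fix $j$. In each round $i\ge j$, let the offline schedule leave $\min\{p_i,B_j\}$ on the leaf. In the flow cases only rounds $j+1$ and $j$ add load to the hubs, at most $p_j+p_{j+1}-2B_j=hB_j$ in total. So buffer size $B_j$ suffices, and $Y\le rB_j$ in round $j$.

In the original model we change this schedule so that it leaves nothing on the leaf in round $j$. The hubs then hold at most $p_j+p_{j+1}+p_{j+2}-2B_j=2B_j$, and buffer size $B_j$ again suffices. A block of size $B_j$ could now arrive on the leaf, so $Y\le(r-1)B_j$.

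In each case the claim follows by summing~\eqref{eq:round} over the rounds.
\end{proof}

\subsection{$K_{1,3}$ and Other Stars}

\begin{theorem}\label{thm:starUB}
In the flow model, \PrioHub has cost at most $\frac75(\Opt+10\delta)$ on $K_{1,m}$. Hence $S\le7/5$.
\end{theorem}
\begin{proof}
A full leaf is run, so its load does not grow. Any other leaf gains at most $\delta$ in a step. Thus $a_\ell\le\frac75B$ holds at all times for all leaves and witnesses.

Let $X$ be the load of the hub at time $t$, and let $B=\Opt^t+10\delta$. An optimal schedule is a witness with this $B$, so $L_k(t)\ge X-(k+1)B$. The schedule that always runs the hub keeps it empty and is a witness with some large number, so $L_0(t)\ge X$. Lemma~\ref{lem:potential} gives
\[
0\ge\tfrac25X+\tfrac25(X-2B)+\tfrac15(X-3B)=X-\tfrac75B .
\]
The bound on $S$ follows from Lemma~\ref{lem:basic}(ii).
\end{proof}

\begin{theorem}\label{thm:starLB}
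In the flow model, no randomized algorithm has a strong competitive ratio below $7/5$ on $K_{1,m}$ with $m\ge2$.
\end{theorem}
\begin{proof}
After the last round the optimum is at most $B_1=1$. Lemma~\ref{lem:rounds} gives $7-4r\le r$.
\end{proof}

\subsection{$K_4-e$}

Both theorems of this section hold for two hubs and any number $m\ge2$ of leaves.

\begin{theorem}\label{thm:diamondUB}
\PrioHub has cost at most $\rho(\Opt+10\delta)$ on $K_4-e$. Hence $S\le19/11$ in the flow model and $S\le23/10$ in the original model.
\end{theorem}
\begin{proof}
We show that every witness satisfies the invariants
\begin{align}
&d_u+d_v\le\kappa B\quad\text{for all adjacent $u,v$},\label{inv:pair}\\
&a_v\le\theta B\ \text{(flow model)},\qquad d_v\le\theta B\ \text{(original model)}\quad\text{for all $v$}.\label{inv:single}
\end{align}
In both models~\eqref{inv:single} implies $a_v\le\rho B$, and the theorem follows with Lemma~\ref{lem:basic}(ii). The invariants hold initially. Assume that they hold at the start of a step.

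We first show that a full machine $v$ has a higher load than each neighbor $u$. In both models, the witness that makes $v$ full has $d_v>(\rho-1)B-\delta$. By~\eqref{inv:pair},
\[
a_u\le\kappa B-d_v+B-10\delta<(\kappa+2-\rho)B-9\delta=\theta B-9\delta<a_v .
\]
Together with Lemma~\ref{lem:potential}, this shows that under (B) or (C) some leaf $\ell^*$ has $a_{\ell^*}>a_c$.

A full machine has load above $\delta$. If a hub is full, then it is $c$, and none of (A), (B) and (C) holds. If a leaf is full, then (B) holds. So every full machine is run and stays nonempty during the step, and its quantity in~\eqref{inv:single} does not grow. For any other machine this quantity grows by at most $\delta$. Thus~\eqref{inv:single} is preserved.

For the two hubs, \eqref{inv:pair} follows from Lemma~\ref{lem:potential} and $\tau\le\kappa$. Consider a hub $u$, a leaf $\ell$ and a witness with $d_u+d_\ell>\kappa B-\delta$ at the start of the step. We show that this sum does not grow. If $c$ is run, then (C) fails, so $u=c$ and we are done. We are also done if the leaves are run and $a_\ell\ge\delta$.

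Suppose that the leaves are run and $a_\ell<\delta$. Then $a_c\ge d_u>\kappa B-2\delta>B$, so (A) fails and the leaf $\ell^*$ exists. It has $a_{\ell^*}>B$ and hence $d_{\ell^*}>10\delta$. This gives $d_u+d_{\ell^*}>\kappa B$, contradicting~\eqref{inv:pair}.
\end{proof}

For the lower bound we show that a large delay on the hubs can be amplified without limit. This step is a quantitative form of the argument for $K_4-e$ in~\cite{HSS}.

\begin{theorem}\label{thm:diamondLB}
On $K_4-e$, no randomized algorithm has a strong competitive ratio below $19/11$ in the flow model, or below $23/10$ in the original model.
\end{theorem}
\begin{proof}
Consider a strongly $r$-competitive algorithm. Let $\beta=2r-2$ in the flow model and $\beta=2r-3$ in the original model. If two adjacent machines are empty in an offline schedule with buffer size $1$, then their total online load is at most $\beta$. In the flow model this follows by sending flow on both for two time units. In the original model it follows from the clique strategy, which ends $H_2=3/2$ above their average load.

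Play the $N$ rounds of Lemma~\ref{lem:rounds}. All sizes are at most $1$, so an offline schedule with buffer size $1$ can leave all excess load on the leaves and keep the hubs empty. Continue with rounds of size $1$. Extend each of them by flow on both hubs for time $1/2$ and a pause of length $1/2$. Inequality~\eqref{eq:round} holds for these extended rounds as well, and the offline schedule can still end each of them with empty hubs.

In any one extended round, the offline schedule could instead keep the leaf empty, which puts load $1/2$ on each hub. It could then run either hub throughout the extension. That hub ends empty, and the other ends with load $1$. Choosing the hub with the higher online load shows $Y+X'/2\le\beta$. With~\eqref{eq:round} we get
\[
X'-2(\beta-1)\ge2\bigl(X-2(\beta-1)\bigr).
\]
The total hub load never exceeds $2r$, however many extended rounds we play. So it was at most $2(\beta-1)$ before the first of them.

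Now let $N\to\infty$ in Lemma~\ref{lem:rounds}. In the flow model we get $7/2-3r/2\le4r-6$, that is, $r\ge19/11$. In the original model we get $15-6r\le4r-8$, that is, $r\ge23/10$.
\end{proof}

\subsection{$P_4$ and $K_3+e$}

Every connected graph that is not complete has an induced $K_{1,2}$, so Theorem~\ref{thm:starLB} applies to it. The weak flow ratios of $P_4$ and $K_3+e$ are both $4/3<7/5$~\cite{HS,HSS}. Together with the values for the other four graphs, this gives the following.

\begin{corollary}
In the flow model, every connected graph that is not complete has $S\ge7/5$. A connected graph with four vertices has $S=R$ in this model if and only if it is $K_4$ or $C_4$.
\end{corollary}

\section{Conclusions}

Knowing the optimal buffer size helps already on a path with three vertices in the flow model, and each flow algorithm of~\cite{HSS} that uses this knowledge needs it to reach its ratio. When the ratio is large, however, the knowledge is worth only a lower-order term. The weak and strong ratios therefore have the same leading term on every family of graphs on which they tend to infinity.

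In the original model with speeds, the largest possible loss is between $\sqrt{R/2}$ and $\sqrt{2R}$, up to additive constants. For identical machines we have proved only a constant loss. Our proof of Theorem~\ref{thm:weak} needs the slow hubs to absorb the bursts of the wings, and we leave open whether $S-R$ can be unbounded without them. The exact strong ratios of $P_4$ and $K_3+e$ also remain open.

\begin{thebibliography}{9}

\bibitem{BFN}
Bar-Noy, A., Freund, A., Naor, J.: On-line load balancing in a hierarchical server topology. SIAM J. Comput. 31(2), 527--549 (2001)

\bibitem{CCINSW}
Chrobak, M., Csirik, J., Imreh, C., Noga, J., Sgall, J., Woeginger, G.J.: The buffer minimization problem for multiprocessor scheduling with conflicts. In: ICALP 2001. LNCS, vol. 2076, pp. 862--874. Springer (2001)

\bibitem{CK}
Chrobak, M., Kenyon-Mathieu, C.: SIGACT News online algorithms column 10: Competitiveness via doubling. SIGACT News 37(4) (2006)

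\bibitem{Cut}
Cutkosky, A.: Artificial constraints and Lipschitz hints for unconstrained online learning. arXiv:1902.09013 (2019)

\bibitem{HSS}
Haas, N., Schmitt, S., van Stee, R.: The buffer minimization problem for scheduling flow jobs with conflicts. arXiv:2511.19690 (2025)

\bibitem{HS}
H\"ohne, F., van Stee, R.: Buffer minimization with conflicts on a line. Theor. Comput. Sci. 876 (2021)

\bibitem{Rote}
Rote, G.: Pursuit-evasion with imprecise target location. In: SODA 2003. ACM/SIAM (2003)

\end{thebibliography}
\end{document}
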